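# Bounds on the Number of Terms of High Order Binary Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function on the $N$ full-dimensional cells of an arrangement of $n$ distinct hyperplanes in $\mathbb R^d$ is a polynomial of degree at most $d$, with at most $N$ terms, in the $\pm1$ signs of the hyperplanes. For fixed $d\ge2$, we show how far the number of terms can be reduced by allowing a degree $k$ between $d$ and $n$. On every such arrangement, $O(N\log^2 n/k)$ terms represent any Boolean function exactly, while almost all functions need $\Omega(N/(k\log(2n/k)))$ terms even if only the sign of the polynomial is used. For arrangements in general position and $k\le n/\log^3n$ we obtain the exact order. In the worst case and for almost all functions, it is $n^d/\min\{k^d,\,k\log(2n/k)\}$, for exact and for sign representation alike.

## 1 Introduction

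A high order perceptron outputs the sign of a polynomial of its inputs. Its cost is measured by the degree of this polynomial and by its number of terms. When the inputs range over all of $\{-1,+1\}^n$ there is little to be saved, since almost every function needs a constant fraction of the $2^n$ monomials [12].

Mayoraz [9] considered inputs produced by a hidden layer of $n$ ordinary perceptrons on $\mathbb R^d$. The output unit then sees only the sign vectors of the $N$ cells of an arrangement of hyperplanes. He proved that degree $d$ always suffices, and that one only needs monomials whose hyperplanes have a common point. He used these theorems to bound the number of terms, obtaining 361 terms for the 361 positions of a go board.

In general his results give a basis of $N$ monomials. No smaller list serves all functions, because a proper subspace of $\mathbb R^N$ misses some open orthant. We ask what can be gained when the monomials may depend on the function and their degree may rise to some $k\ge d$. The dimension $d\ge 2$ is fixed throughout.

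For every arrangement of distinct hyperplanes, however degenerate, and all $d\le k\le n$, the worst-case number of terms is $N/k$ up to logarithmic factors (Theorems 3.1 and 3.7). In particular, with no restriction on the degree it lies between $\Omega(N/n)$ and $O(N\log^2n/n)$. Thus the bound $N$ can be improved by almost a factor $n$, and no further.

In general position, where $N=\Theta(n^d)$, we close the logarithmic gap for $d\le k\le n/\log^3n$ (Theorem 3.5). The number of terms is then

$$\Theta\!\left(\frac{n^d}{\min\{k^d,\;k\log(2n/k)\}}\right).$$

The saving therefore grows like $k^d$ until $k$ is about $(\log n)^{1/(d-1)}$, and roughly linearly afterwards. The upper bound is for exact representation of every function, and the lower bound is for sign representation of almost every function. In this range, the threshold of the output unit is thus worth at most a constant factor on almost all functions. For larger $k$ a polylogarithmic gap remains.

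## 2 Definitions and Notations

Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and implied constants depend only on $d$. We always assume $2\le d\le k\le n$, and we put

$$\psi=\min\{k^d,\;k\log(2n/k)\}.$$

An *arrangement* $\mathcal H$ is given by non-constant affine functions $a_1,\dots,a_n$ on $\mathbb R^d$ whose zero sets are distinct hyperplanes. A point $x$ on none of them has the *sign vector* $\boldsymbol b=(\operatorname{sign}a_i(x))_{i\in[n]}$. The set of these vectors is $D_{\mathcal H}$, and $N=|D_{\mathcal H}|$ is the number of cells. (In degenerate arrangements the closed half-spaces of [9] may also create cells of lower dimension, which we do not include.)

The arrangement is in *general position* if any $d$ normals are linearly independent and no $d+1$ hyperplanes have a common point. With $N_n^k=\sum_{i\le k}\binom ni$, we always have $n<N\le N_n^d$, and $N=N_n^d$ in general position.

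For $K\subseteq[n]$ let $\chi_K(\boldsymbol b)=\prod_{i\in K}b_i$. For $f:D_{\mathcal H}\to\{-1,+1\}$, let $t_k(f)$ be the least number of terms of a polynomial $p=\sum_{|K|\le k}w_K\chi_K$ equal to $f$ on $D_{\mathcal H}$. Let $t_k^\pm(f)$ be the same minimum when we only require $fp>0$ on $D_{\mathcal H}$. Clearly $t_k^\pm(f)\le t_k(f)$. By [9, Theorem 3.1] the monomials of degree at most $d$ span all functions on $D_{\mathcal H}$, so $t_d(f)\le N$.

Let $C\subseteq\mathbb R^d$ be non-empty, open and convex, and let $D(C)$ be the set of sign vectors of its points. A set $S\subseteq[n]$ is *concurrent* if its hyperplanes have a common point in $C$. The empty set is concurrent. The arrangement is *simple in $C$* if every concurrent set has linearly independent normals. An arrangement in general position is simple in $\mathbb R^d$, and its concurrent sets are those of size at most $d$.

Suppose that the arrangement is simple in $C$ and that $S$ is concurrent. No other hyperplane contains the intersection of those in $S$, so some point of $C$ lies on exactly the hyperplanes of $S$. The sign vectors near this point form a cube $Q_S\subseteq D(C)$, in which the coordinates in $S$ take all values and the others are constant. Fix such a cube, and define the *mixed difference*

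$$\delta_S(F)=2^{-|S|}\sum_{\boldsymbol b\in Q_S}\chi_S(\boldsymbol b)F(\boldsymbol b).$$

Summing over the cube gives

$$\delta_S(\chi_K)=\begin{cases}\pm1&\text{if }S\subseteq K,\\0&\text{otherwise,}\end{cases}\qquad\qquad\delta_S(\chi_S)=1.\tag{1}$$

We need the following local form of Mayoraz's theorems. The missing-pattern argument in its proof is that of Gurvits [5] and Smolensky [13].

> **Lemma 2.1** Let the arrangement be simple in $C$. On $D(C)$, every polynomial $F$ equals a sum $\sum c_S\chi_S$ over concurrent sets $S$ that involve only variables occurring in $F$. If all sets in this sum have size at most $r$, then $c_S=\delta_S(F)$ whenever $|S|=r$. If $2^uF$ is integer-valued and $|F|\le V$ on $D(C)$, then $2^{u+d^2}c_S\in\mathbb Z$ and $|c_S|\le n^{O(1)}V$ for all $S$.

**Proof:** Let $T$ be non-concurrent. The image of $C$ under $(a_i)_{i\in T}$ is convex and misses the origin, so it misses the open orthant of some sign pattern $\varepsilon$. Hence $\prod_{i\in T}(1+\varepsilon_ib_i)=0$ on $D(C)$. This expresses $\chi_T$ through monomials of proper subsets of $T$, and induction on $|T|$ gives the first claim. The second follows from (1).

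For the third, take $r=d,d-1,\dots,0$ in turn, compute the coefficients of degree $r$ as mixed differences, and subtract these terms. Each step multiplies the common denominator of the values by at most $2^r$ and their bound by at most $1+n^d$. $\triangle$

## 3 Main results

The degree bound of [9] also follows from the work of Varchenko and Gelfand [14], and it extends to all domains of VC-dimension $d$ [5, 13, 11]. These works provide bases of the whole space of functions, and hence $N$ terms. We know of no earlier bound of smaller order for general arrangements.

Some of our tools are classical. The counting in Theorem 3.1(a) is the usual argument based on Cover's formula [3], as in [12, 10]. Lemma 3.4 is a variant, with parts of bounded size, of the partition of a graph or hypergraph into complete partite pieces. Such partitions go back to Lupanov [8], Chung, Erdős and Spencer [2] and Bublitz [1], and their optimal total size was found by Krapivin et al. [6]. We use the greedy method of [2] with the convexity argument of Erdős [4]. For degenerate arrangements we use a theorem of Lund [7].

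These partitions do not by themselves yield polynomials. By (1), a monomial $\chi_K$ acts at every vertex formed by hyperplanes of $K$, wanted or not, and with signs dictated by the geometry. Lemma 3.2 deals with the signs and Lemma 3.3 with the unwanted vertices. We begin with the lower bounds.

> **Theorem 3.1** (a) For any arrangement, all but a fraction $2^{-N/2}$ of the functions $f:D_{\mathcal H}\to\{-1,+1\}$ satisfy
> $$t_k^\pm(f)>\frac{N}{4k\log(en/k)}.$$
> (b) In general position, all but a fraction $O(1/n)$ satisfy $t_k^\pm(f)=\Omega(n^d/\psi)$.

**Proof:** (a) Put $A=N_n^k$, so that $N\le A\le(en/k)^k$. Let $s=\lfloor N/(4\log A)\rfloor$; we may assume $s\ge1$. The polynomials of degree at most $k$ with at most $s$ terms lie in at most $A^s$ subspaces of $\mathbb R^N$, each of dimension at most $s$. By [3], such a subspace meets at most $2\sum_{i<s}\binom{N-1}{i}\le N^s$ open orthants. So at most $A^{2s}\le2^{N/2}$ functions have $t_k^\pm(f)\le s$.

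(b) By (a), it remains to prove the bound $\Omega(n^d/k^d)$. Choose $f$ uniformly at random. For $|S|=d$, let $E_S$ be the event that $f$ equals $\chi_S$ or $-\chi_S$ on $Q_S$. It has probability $2^{1-2^d}$.

If $S\cap S'=\emptyset$, then $Q_S$ and $Q_{S'}$ share at most one point. Fixing the value of $f$ there changes neither probability, so $E_S$ and $E_{S'}$ are independent. Only $O(n^{2d-1})$ pairs of sets intersect. By Chebyshev's inequality, $\Omega(n^d)$ of the events occur with probability $1-O(1/n)$.

If $E_S$ occurs and $fp>0$, all summands of $\delta_S(p)$ are non-zero and have the same sign. By (1), $p$ then has a term $\chi_K$ with $K\supseteq S$. One term serves at most $k^d$ sets $S$. $\triangle$

The next three lemmas are purely combinatorial. Put $\kappa=\lfloor k/d\rfloor\ge k/(2d)$, and let $\beta=2^L$ be the power of two with

$$\sqrt{nk}\le\beta<2\sqrt{nk}.$$

An *$\ell$-block* is a non-empty set of the form $[n]\cap(j2^\ell,(j+1)2^\ell]$ with $j$ an integer.

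Let $\mathcal S$ be a family of $r$-subsets of $[n]$, where $1\le r\le d$. Suppose that for each $K\subseteq[n]$ we are given a vector $m_K\in\mathbb Z^{\mathcal S}$ with $m_K(S)=\pm1$ if $S\subseteq K$, and $m_K(S)=0$ otherwise. Nothing is assumed about the signs. In our applications, $m_K(S)=\delta_S(\chi_K)$.

For $U\subseteq\mathcal S$, the *trace* of $K$ on $U$ is $\{S\in U:S\subseteq K\}$. Let $h\in\mathbb R^{\mathcal S}$ have integer entries on $U$. A *round on $U$* consists of three steps.

1. Choose sets $K$ whose traces on $U$ are disjoint and have union $\{S\in U:h(S)\text{ is odd}\}$. Empty traces are allowed.
2. For each $K$, choose $\varepsilon_K=\pm1$ so that $\varepsilon_Km_K$ and $h$ have the same sign on at least half of the trace of $K$.
3. Replace $h$ by $\frac12\left(h-\sum_K\varepsilon_Km_K\right)$.

If $j$ rounds lead from $g$ to $h$, then $g-2^jh$ is a sum with one summand $\pm2^im_K$, where $0\le i<j$, for each set $K$ used.

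> **Lemma 3.2** In a round on $U$, the entries on $U$ remain integers and the zero entries on $U$ remain zero. If initially $|h|\le2^v$ on $U$, with $v\ge 0$ an integer, then after $v+i$ rounds at most $2^{-i}|U|$ entries on $U$ are non-zero.

**Proof:** On $U$, an even entry $z$ becomes $z/2$ and an odd one becomes $(z\pm1)/2$. After $v$ rounds all these entries lie in $\{0,\pm1\}$. From then on, a non-zero entry becomes zero if its sign agrees with $\varepsilon_Km_K$, and is unchanged otherwise. Each round therefore removes at least half of them. $\triangle$

The *stem* of $S$ is $S\setminus\{\max S\}$.

> **Lemma 3.3** Suppose that the members of $\mathcal S$ have at most $\rho$ different stems. Let $g\in\mathbb Z^{\mathcal S}$ have at most $M$ non-zero entries, and let $|g|\le V$ with $V\ge n^d$. Then $g=\sum w_Km_K$ with
> $$O\!\left(\Big(\frac Mk+\rho\sqrt{n/k}\Big)\log V+\rho\log^2n\right)$$
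> terms. Each $K$ has size at most $k$ and is a union of members of $\mathcal S$. The $w_K$ are integers with $\sum|w_K|\le V\,2^{O(\log^2n)}$.

**Proof:** Let $U_\ell$ consist of the $S\in\mathcal S$ for which the $\ell$-block of $\max S$ contains no other element of $S$. Then $U_L\subseteq\dots\subseteq U_0=\mathcal S$.

An *$\ell$-sweep* transforms $h\in\mathbb Z^{\mathcal S}$ as follows. Treat the stems $R$ in non-decreasing order of $\max R$, with $\max\emptyset=0$. For each $\ell$-block $B$, form

$$J=\{j\in B:\ j>\max R,\ R\cup\{j\}\in\mathcal S,\ h(R\cup\{j\})\text{ is currently odd}\}.$$

Cut $J$ into $\lceil|J|/\kappa\rceil$ pieces $J'$ of size at most $\kappa$, and for each piece subtract $\pm m_{R\cup J'}$ from $h$. Note that $|R\cup J'|\le d-1+\kappa\le k$. When all stems have been treated, divide $h$ by 2.

An $r$-subset of $R\cup J'$ either has the form $R\cup\{j\}$ or has its two largest elements in $J'$. A set of the second kind lies outside $U_\ell$, and its stem comes later than $R$. This has two consequences.

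- Every entry is even once its stem has been treated, and is not touched again. So $h$ remains integral on all of $\mathcal S$.
- An entry on $U_\ell$ is touched once if it is odd and never if it is even. So we may choose the signs to make the sweep a round on $U_\ell$.

A sweep uses at most $|\mathcal S|\le n^d$ sets, so it turns a bound $W$ on $|h|$ into $(W+n^d)/2$.

Start from $h=g$ and perform $\log V+O(\log n)$ $L$-sweeps. By Lemma 3.2, $h$ then vanishes on $U_L$. Moreover $|h|\le n^d$ from this point on. Each of these sweeps meets at most $M$ odd entries on $U_L$ and at most $\rho\beta$ outside it, and involves at most $\rho\lceil n/\beta\rceil$ pairs $(R,B)$. The number of sets it uses is therefore at most

$$\frac{M+\rho\beta}{\kappa}+\rho\lceil n/\beta\rceil=O\!\left(\frac Mk+\rho\sqrt{n/k}\right).$$

If $r=1$, then $U_L=\mathcal S$ and we are done. Otherwise, for $\ell=L-1,\dots,0$ in turn, perform $O(\log n)$ $\ell$-sweeps, enough to make $h$ vanish on $U_\ell$. During them $h$ stays zero on $U_{\ell+1}$. For a given $R$, the set $J$ is therefore empty unless $B$ lies in the $(\ell+1)$-block of $\max R$. So each sweep uses $O(\rho(1+2^\ell/k))$ sets. Summing over $\ell$ gives $O(\rho\log n\,(\log n+\sqrt{n/k}))$ further sets.

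At the end $h=0$, so $g$ is an integer combination of the vectors used. There were $\log V+O(\log^2n)$ sweeps in all, which gives the bound on the coefficients. $\triangle$

> **Lemma 3.4** Let $B_1,\dots,B_d$ be sets of size $\beta$, and let $X\subseteq B_1\times\dots\times B_d$ satisfy $|X|\le2^{-i}\beta^d$, with $i\ge0$ an integer. Then $X$ can be partitioned into
> $$O\big((i+1)2^{-i}\beta^d/\psi+\beta^{d-1}\big)$$
> boxes $A_1\times\dots\times A_d$ whose sides have size at most $\kappa$.

**Proof:** Let $y=\sqrt{\beta/k}$ and $j_0=\lfloor\log y\rfloor$. Since $y\ge(n/k)^{1/4}\ge1$, we have

$$\log(2n/k)=O(j_0+1).\tag{2}$$

We first show that if $1\le j\le j_0$, then every subset $Y$ of the product with $|Y|>2^{-j}\beta^d$ contains a box with sides of size at most $\kappa$ and with $\Omega(\psi/j)$ elements.

Let $s\ge1$ be the largest integer with $s\le\kappa$ and $js^{d-1}\le j_0$. Draw $s$ elements uniformly and independently from each of $B_1,\dots,B_{d-1}$. Call $c\in B_d$ *good* if all $s^{d-1}$ resulting tuples, extended by $c$, belong to $Y$. Apply Jensen's inequality once in each of the first $d-1$ coordinates. It shows that a uniformly random $c$ is good with probability at least $2^{-js^{d-1}}\ge1/y$.

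The probability that some element is drawn twice is at most $ds^2/\beta$. We have $ds\le k$, $s\le\log y$ and $y\ge2$. Hence some draw without repetition has at least

$$\beta/y-ds^2\ \ge\ k(y-\log y)\ \ge\ k$$

good elements. This gives a box with $\kappa s^{d-1}$ elements. If $s=\kappa$, that is $\Omega(k^d)$. Otherwise $j(s+1)^{d-1}>j_0$, and the size is $\Omega(kj_0/j)$. By (2), both are $\Omega(\psi/j)$.

Remove such boxes from $X$ as long as more than $2^{-j_0}\beta^d$ elements remain. While the current size lies in $(2^{-j}\beta^d,2^{1-j}\beta^d]$, we remove $O(j2^{-j}\beta^d/\psi)$ boxes. Only $j>i$ occurs, so the total is $O((i+1)2^{-i}\beta^d/\psi)$.

At most $2^{-u}\beta^d$ elements are left, where $u=\max\{i,j_0\}$. Cut each fibre in the last direction into pieces of size at most $\kappa$. This takes at most $\beta^{d-1}+2^{-u}\beta^d/\kappa$ boxes. Finally $1/\kappa=O((u+1)/\psi)$ by (2), and $(u+1)2^{-u}\le(i+1)2^{-i}$. $\triangle$

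> **Theorem 3.5** For an arrangement in general position, every $f:D_{\mathcal H}\to\{-1,+1\}$ satisfies
> $$t_k(f)=O\!\left(\frac{n^d}{\psi}+n^{d-1}\big(\sqrt{n/k}+\log n\big)\log n\right).\tag{3}$$
> If $k\le n/\log^3n$, this is $O(n^d/\psi)$, and both $t_k(f)$ and $t_k^\pm(f)$ are $\Theta(n^d/\psi)$ for all but a fraction $O(1/n)$ of the functions.

**Proof:** Let $\mathcal S$ be the family of all $d$-subsets of $[n]$. Put $m_K(S)=\delta_S(\chi_K)$ and $g(S)=2^d\delta_S(f)$, so that $g$ is integral and $|g|\le2^d$. If $g=\sum w_Km_K$, then every $\delta_S$ with $S\in\mathcal S$ vanishes on $f-2^{-d}\sum w_K\chi_K$. By Lemma 2.1 this difference equals a polynomial of degree less than $d$, which has $O(n^{d-1})$ terms. It therefore suffices to express $g$ through few vectors $m_K$ with $|K|\le k$.

The sets of $\mathcal S$ that meet $d$ different $L$-blocks split into $O((n/\beta)^d)$ products of blocks. Let $U$ be one of these products. For a box $A_1\times\dots\times A_d\subseteq U$ with sides of size at most $\kappa$, the set $K=A_1\cup\dots\cup A_d$ has size at most $k$. Its trace on $U$ is the box, and its trace on every other product is empty.

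Starting from $g$, perform rounds on $U$, each time partitioning the odd entries by Lemma 3.4. (To apply the lemma, pad a short block with unused elements.) After $d+i$ rounds at most $2^{-i}\beta^d$ entries on $U$ are non-zero, so $O(\log n)$ rounds suffice. Since $\sum_i(i+1)2^{-i}$ converges, they use $O(\beta^d/\psi+\beta^{d-1}\log n)$ sets. We obtain an integer combination that equals $g$ on $U$ and vanishes on the other products.

Subtract from $g$ the combinations obtained for all the products. Together they have

$$O\big(n^d/\psi+(n^d/\beta)\log n\big)=O\big(n^d/\psi+n^{d-1}\sqrt{n/k}\,\log n\big)$$

terms, with coefficients $n^{O(1)}$. The remainder is integral and bounded by $n^{O(1)}$. It is supported on the $O(n^{d-1}\beta)$ sets that have two elements in a common $L$-block. Lemma 3.3, with $\rho=n^{d-1}$, expresses it with $O(n^{d-1}(\sqrt{n/k}+\log n)\log n)$ terms. This proves (3).

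If $n/k\ge\log^3n$, the second summand of (3) is at most $2n^{d-1}(n/k)^{5/6}$, whereas the first is at least $n^{d-1}(n/k)/\log(2n/k)$. So (3) is $O(n^d/\psi)$, and Theorem 3.1(b) gives the matching lower bound. $\triangle$

A degenerate arrangement may have far fewer than $n^d$ cells, so perturbing it into general position would lose too much. The next lemma shows that its degeneracy can be controlled away from a bounded number of its hyperplanes.

> **Lemma 3.6** For any arrangement there are a numbering of the hyperplanes, integers $n\ge n_1\ge\dots\ge n_d=0$ and a set $Z\subseteq[n]$ with $|Z|\le d^2$ such that:
>
> (i) $\prod_{i=1}^d(n_i+1)=O(N/n)$;
>
> (ii) if the hyperplanes of $S$ have linearly independent normals and a common point lying on no hyperplane of $Z$, then for each $i\in[d]$ at most $i$ elements of $S$ exceed $n_i$.

**Proof:** Regard $a_1,\dots,a_n$ as distinct points of the projective space of affine functions. Let $\gamma_i$ be the largest number of them that can be covered by projective subspaces of positive dimensions whose dimensions sum to at most $i$. Lund [7, Theorem 2] proved that for each $j\ge1$ there is a constant $c_j\ge1$ with the following property. If $n-\gamma_j\ge c_j$, then the points span $\Omega\big(n\prod_{i=1}^j(n-\gamma_i)\big)$ subspaces of dimension $j$.

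These subspaces correspond to distinct flats of the central arrangement in $\mathbb R^{d+1}$ obtained by homogenizing the $a_i$. That arrangement has at most $2N$ regions. By Zaslavsky's formula [15], its number of regions is a sum of positive integers, one for each flat. So the points span at most $2N$ subspaces.

Apply Lund's bound to the largest $j<d$ with $n-\gamma_j\ge c_j$, or use $n<N$ if there is none. The remaining factors $n-\gamma_i+1$ are bounded, and hence

$$n\prod_{i=1}^{d-1}(n-\gamma_i+1)=O(N).$$

For each $i<d$, fix a family of subspaces attaining $\gamma_i$, each containing at least one of the points. Let $G_i$ be the set of indices it covers, and put into $Z$ one index from each of its subspaces. The sets $[n]\setminus(G_i\cap\dots\cap G_{d-1})$ decrease with $i$, and their sizes $n_i$ are at most $d(n-\gamma_i)$. Number the hyperplanes so that these sets are $[n_i]$. This gives (i).

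Let $x$ be the common point in (ii). A chosen subspace of projective dimension $u$ is a linear space of affine functions of dimension $u+1$. It contains a function that does not vanish at $x$, so its members vanishing at $x$ form a space of dimension $u$. It therefore contains at most $u$ of the independent functions indexed by $S$. Thus $|S\cap G_i|\le i$, which proves (ii) for $i<d$. For $i=d$ the claim is just $|S|\le d$. $\triangle$

> **Theorem 3.7** For any arrangement, every $f:D_{\mathcal H}\to\{-1,+1\}$ satisfies
> $$t_k(f)=O\!\left(\frac{N\log^2n}{k}\right).$$

**Proof:** If $k<2d^2$, use $t_d(f)\le N$. Otherwise apply Lemma 3.6. The hyperplanes of $Z$ cut $\mathbb R^d$ into $O(1)$ open cells. The indicator of each is a product $\prod_{z\in Z}(1\pm b_z)/2$, which has $O(1)$ terms. It suffices to represent $f$ on $D(C_0)$, for each such cell $C_0$, with degree at most $k'=k-|Z|\ge\max\{d,k/2\}$.

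Choose a point in each cell of $\mathcal H$ contained in $C_0$. Choose an open convex set $C$ containing these points, whose closure is a compact subset of $C_0$. Add sufficiently small generic constants to the $a_i$. Then:

- the chosen points keep their sign vectors;
- hyperplanes with dependent normals have no common point;
- by compactness, hyperplanes that had no common point in $\overline C$ still have none.

The new arrangement is simple in $C$, and all its concurrent sets satisfy the conclusion of Lemma 3.6(ii). Its set $D(C)$ contains the old $D(C_0)$. Extend $f$ to $D(C)$ by the value $+1$, and work on $D(C)$ from now on.

Put $n_0=n$ and $S^{(i)}=\{s\in S:s>n_i\}$. Call a number *tame* if it lies in $2^{-O(1)}\mathbb Z$ and has absolute value at most $2^{O(\log^2n)}$. The implied constants will increase only a bounded number of times. For $i=d,d-1,\dots,0$ we construct a decomposition $f=p+q$. Here $p$ has degree at most $k'$ and $O(N\log^2n/k)$ terms, while $q$ has tame coefficients and only monomials $\chi_S$ such that

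$$S^{(i)}\text{ is concurrent},\qquad|S^{(j)}|<j\quad\text{for }i<j\le d.\tag{4}$$

For $i=d$, take $p=0$ and use Lemma 2.1.

Suppose we have the decomposition for some $i\ge1$. The monomials of $q$ with $|S^{(i)}|<i$ already satisfy (4) for $i-1$. By Lemma 3.6(ii), the others have $|S^{(i)}|=i$. Group these according to $T=S\setminus S^{(i)}$, obtaining a sum $\sum_T\chi_Tq_T$. Each $q_T$ is a combination of monomials indexed by the family $\mathcal S$ of concurrent $i$-subsets of $\{n_i+1,\dots,n\}$.

An inequality $|S^{(j)}|\le j$ means that the $(j+1)$-th largest element of $S$, if it exists, is at most $n_j$. Hence the members of $\mathcal S$ have at most $\rho=\prod_{j=1}^{i-1}(n_j+1)$ stems. For the same reason, at most $\prod_{j=i}^{d}(n_j+1)$ sets $T$ occur.

By (1), the numbers $\delta_S(q_T)$ for $S\in\mathcal S$ are the coefficients of $q_T$. Clear their denominators by a constant power of two, and apply Lemma 3.3 with $k'$ in place of $k$, $M=\rho n$ and $\log V=O(\log^2n)$. We obtain a polynomial $p_T$ in the variables of index above $n_i$ such that

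$$\delta_S(p_T)=\delta_S(q_T)\quad\text{for all }S\in\mathcal S.$$

It has degree at most $k'$, tame coefficients and $O(\rho(n/k)\log^2n)$ terms. Add $\sum_T\chi_Tp_T$ to $p$. By Lemma 3.6(i), this adds $O(N\log^2n/k)$ terms.

Concurrent subsets of $\{n_i+1,\dots,n\}$ have size at most $i$. So Lemma 2.1 rewrites $q_T-p_T$ as a tame combination of monomials $\chi_{S'}$, where $S'$ is such a subset and $|S'|<i$. Replace $q_T$ by this combination. Each new monomial $\chi_{T\cup S'}$ satisfies (4) for $i-1$. Indeed $(T\cup S')^{(i)}=S'$, and for $j>i$ we have $|(T\cup S')^{(j)}|<|T^{(j)}|+i<j$. This completes the step.

For $i=0$, condition (4) says that the $j$-th largest element of $S$, if it exists, is at most $n_j$. So $q$ has at most $\prod_{j=1}^d(n_j+1)=O(N/n)$ terms, all of degree less than $d$. Then $p+q$ is the required polynomial. $\triangle$

## 4 An example: the go board

We return to the example of [9], in which 18 horizontal and 18 vertical lines separate the 361 positions of a go board. In degree 2 the bound of 361 terms is nearly optimal. The checkerboard pattern alternates around each of the $18^2$ crossings, so the argument of Theorem 3.1(b) shows that it needs at least 324 terms, even in sign.

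With a higher degree, the product structure of the board allows a direct construction. Every $\pm1$ function of the row is, up to sign, a single monomial, namely the product of the variables of the lines across which it changes. The same holds for functions of the column. Let $e_i$ be $+1$ on row $i$ and $-1$ elsewhere, and let $r_i$ be the function of the column that agrees with $f$ on row $i$. Then

$$f=\frac12\sum_{i=1}^{19}e_ir_i+\frac12\sum_{i=1}^{19}r_i .$$

The first sum has 19 terms. The second depends only on the column and takes odd values between $-19$ and $19$. Every such value has the form $\pm1\pm2\pm4\pm4\pm8$, so five more terms suffice. Every subset of the board is thus represented exactly with at most 24 terms, of degree at most 20.

In the other direction, the counting of Theorem 3.1(a) shows that nine terms of any degree give at most

$$\binom{2^{36}}{9}\cdot2\sum_{i\le8}\binom{360}{i}<2^{306}\cdot2^{54}=2^{360}$$

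sign patterns. More than half of the subsets therefore need at least 10 terms. The worst case for the go board lies between 10 and 24 terms, against the 361 of [9].

## References

[1] S. Bublitz. Decomposition of graphs and monotone formula size of homogeneous functions. *Acta Informatica*, 23:689–696, 1986.

[2] F. R. K. Chung, P. Erdős and J. Spencer. On the decomposition of graphs into complete bipartite subgraphs. In *Studies in Pure Mathematics*. Birkhäuser, 1983.

[3] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14:326–334, 1965.

[4] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2:183–190, 1964.

[5] L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *Proc. EuroCOLT*, 1997.

[6] A. Krapivin, B. Przybocki, N. Sanhueza-Matamala and B. Subercaseaux. Optimal and efficient partite decompositions of hypergraphs. arXiv:2511.11855, 2025.

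[7] B. Lund. Essential dimension and the flats spanned by a point set. *Combinatorica*, 38, 2018. arXiv:1602.08002.

[8] O. B. Lupanov. On rectifier and contact-rectifier circuits. *Dokl. Akad. Nauk SSSR*, 111:1171–1174, 1956.

[9] E. Mayoraz. Bounds on the degree of high order binary perceptrons. RUTCOR Research Report 44-95, 1995. Also in *Proc. ESANN*, 1996.

[10] D. G. Mixon and J. Peterson. Learning Boolean functions with concentrated spectra. arXiv:1507.04319, 2015.

[11] S. Moran and C. Rashtchian. Shattered sets and the Hilbert function. arXiv:1511.08245, 2015.

[12] M. Saks. Slicing the hypercube. In *Surveys in Combinatorics*. Cambridge University Press, 1993.

[13] R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6:299–300, 1997.

[14] A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 21:255–270, 1987.

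[15] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.*, 154, 1975.
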